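# The Number of Fault Patterns Needed by Fault/Noise-Injection-Based Learning for Gaussian RBF Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Injecting independent node faults or node noise while training a Gaussian radial basis function (RBF) network minimizes the prediction error of the faulty network. This paper determines how far the set of injected patterns can be reduced. We keep the fault rate (or noise mean and variance) of every node, allow arbitrary dependence between nodes, and permit only $K+1$ patterns. The relative error of the resulting objective function is shown to obey the linear programming bound for Gaussian energy. For log-concave inputs in dimension 1, 8 or 24, in the limit of a large domain, the error is therefore at least the Gaussian energy of the integer, $E_8$ or Leech lattice, scaled to $1/K$ times the density of the centers. This value is attained for uniform inputs when the centers form $K$ translates of that lattice, for node noise with every $K$ and for node faults with suitable rates and $K$. For uniform inputs and lattice centers in any dimension $n$, under node noise or fault rate 1/2, relative error $\delta$ requires $\Theta(\log^{n/2}(1/\delta))$ patterns, and sphere packing bounds enclose the leading constant. Corresponding bounds are proved for the network to which training converges.**

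***Index Terms*—Dropout, fault tolerance, linear programming bounds, objective functions, RBF networks, sphere packing.**

## I. Introduction

A neural network built in hardware has to work when some of its nodes fail. A long-standing remedy is to expose it to such failures during training [1]. For Gaussian RBF networks with fixed centers, Ho, Leung, and Sum [2] identified the injection methods that achieve this. Online learning with multinode faults, or with multiplicative node noise, converges with probability one to the minimizer of the prediction error of the faulty network. The first method is now known as dropout [3], and its behavior in linear models has since been analyzed in detail [4].

These results assume that the nodes are perturbed independently, so a network with $M$ nodes draws on $2^M$ fault patterns. If each pattern is a stored hardware configuration or a faulty replica, a small library of patterns is preferable. A small library also makes it possible to evaluate the objective function by exhaustive fault simulation.

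Several ways of building libraries are known. Fixed sets of dropout masks are used in [5], and combinatorial designs in [6]. Pairwise independence preserves the objective function exactly, but it needs at least $M+1$ patterns [7]. In numerical linear algebra, the related task of extracting the diagonal of a matrix is handled by Hadamard vectors, motivated by the Welch bound [8], or by coloring the indices [9]. To our knowledge, the best accuracy obtainable from a given number of patterns has not been determined for RBF networks. The difficulty is that the patterns may be correlated in any way, and general libraries can be exponentially smaller than those obtained by coloring (Section IV).

This paper has three goals.

1. **Arbitrary networks.** We find the worst-case error of the best library with $K+1$ patterns, in terms of the overlap of the basis functions (Theorem 2).
2. **Fixed input dimension.** We prove a lower bound that applies to every library (Theorem 3). For large networks with log-concave inputs in dimensions 1, 8 and 24, it is the best possible (Theorem 4). For uniform inputs and lattice centers, it gives the order of the number of patterns in every dimension (Theorem 5).
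3. **The trained network.** For uniform inputs and lattice centers, we show that the error in the objective function causes a corresponding loss of fault tolerance after training (Theorems 5 and 6).

The lower bounds hold for node noise and for every fault rate. The matching constructions cover node noise and the fault rates listed in Lemma 2.

As an example, take one input, uniformly distributed on a long interval, and centers with spacing $h$ and width parameter $\sigma$. The least relative error obtainable with $K+1$ noise patterns tends to

$$2\sum_{j\ge1}\exp\left(-\frac{j^2K^2h^2}{2\sigma}\right). \tag{1}$$

If $\sigma=2h^2$, eight patterns give an error below $10^{-5}$, however long the interval is. No seven patterns give an error below $2.4\times10^{-4}$. Both statements also hold for node faults of rate $1/2$.

The main step is to show that the *squared* correlations of any library satisfy the constraints behind the Cohn–Kumar energy bound [10], [11]. The sharp auxiliary functions of Cohn, Kumar, Miller, Radchenko, and Viazovska [12] then apply. Squaring a Gram matrix in this way is an idea found in Lovász [13] and Vybíral [14]. Connections of sphere packing with graph coloring and with the Lovász number appear in [15] and [16].

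Section II defines learning with a library. Section III proves the main results. Section IV compares optimal libraries with other choices, and Section V concludes.

## II. Fault/Noise-Injection-Based Learning With a Library

### A. RBF Networks

A network has output $\Phi(\mathbf x)^T\mathbf w$, where $\mathbf x\in\mathbb R^n$ and

$$\phi_i(\mathbf x)=\exp(-\|\mathbf x-\mathbf c_i\|^2/\sigma),\qquad i=1,\dots,M.$$

The centers and the width are fixed, and we regard the law of $\mathbf x$ as part of the network. Training pairs are independent copies of $(\mathbf x,y)$, with $0<\mathbb Ey^2<\infty$. Uniform sampling from a finite training set, as in [2], is a special case.

Let $\mathbf H=\mathbb E\,\Phi\Phi^T$, which we assume to be nonsingular, and put

$$\mathbf Q=\mathrm{diag}(\mathbf H),\qquad \mathbf B=\mathbf Q^{-1/2}\mathbf H\mathbf Q^{-1/2},\qquad \nu=\lambda_{\max}(\mathbf B)-1.$$

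We call $\nu$ the *overlap*. Define

$$G(\mathbf z)=e^{-\|\mathbf z\|^2/(2\sigma)},\qquad g(\mathbf z)=\mathbb E\,e^{-2\|\mathbf x-\mathbf z\|^2/\sigma}.$$

The parallelogram law gives

$$B_{ij}=\kappa_{ij}\,G(\mathbf c_i-\mathbf c_j),\qquad \kappa_{ij}=\frac{g((\mathbf c_i+\mathbf c_j)/2)}{\sqrt{g(\mathbf c_i)g(\mathbf c_j)}}. \tag{2}$$

Put $\kappa=\min_{i,j}\kappa_{ij}\le1$. If $\mathbf x$ has a log-concave density, then $g$ is log-concave, being a convolution of log-concave functions [17]. In that case $\kappa=1$. This covers Gaussian inputs and uniform inputs on a convex body.

Let $\Omega_\ell=[-\ell/2,\ell/2]^n$. The *uniform networks* on a discrete set $\mathcal C$ have centers $\mathcal C\cap\Omega_\ell$ and input uniform on $\Omega_{\ell+2\sqrt\ell}$. For them, $g$ is constant on $\Omega_\ell$ up to a factor $1+o(1)$. Hence

$$1\le\kappa_{ij}\le1+o(1)\quad\text{uniformly in } i,j, \text{ as }\ell\to\infty. \tag{3}$$

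For fixed centers, the values $\kappa_{ij}$ of a sampled training set converge to those of the input law as the sample grows. The limits below can therefore also be approached with finite training sets.

### B. Libraries

Write $\circ$ for the entrywise product. The update equation is

$$\mathbf w_{t+1}=\mathbf w_t+\mu_t(y_t-\tilde\Phi_t^T\mathbf w_t)\tilde\Phi_t,\qquad \tilde\Phi_t=\boldsymbol\xi_t\circ\Phi(\mathbf x_t), \tag{4}$$

where $\mu_t\ge0$, $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$. The *patterns* $\boldsymbol\xi_t$ are i.i.d. and independent of the data. Each coordinate has mean $m$ and variance $m^2S>0$. There are two models.

- *Node noise:* $\xi_i$ is real, $m=1$, and $S$ is the noise variance.
- *Node faults of rate $p$:* $\xi_i\in\{0,1\}$, $m=1-p$, and $S=p/(1-p)$.

With independent coordinates, these are Algorithms C and E of [2]. A *library* $\mathcal P$ is any finitely supported law of $\boldsymbol\xi$ that satisfies the chosen model. Its patterns need not be equally likely. If it has at most $K+1$ patterns, its correlation matrix $\mathbf C$ has rank at most $K$.

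### C. Objective Functions

Put $\mathbf u=m\mathbf Q^{1/2}\mathbf w$ and $\Psi=\mathbf Q^{-1/2}\Phi$. With independent coordinates, the prediction error $\mathbb E(y-\tilde\Phi^T\mathbf w)^2$ is

$$\mathcal L(\mathbf u)=\mathbb E(y-\Psi^T\mathbf u)^2+S\|\mathbf u\|^2.$$

Up to a positive factor and an additive constant, this is the objective function in [2, Ths. 4 and 6]. With a library, the same expectation is

$$\mathcal L_{\mathcal P}(\mathbf u)=\mathcal L(\mathbf u)+S\,\mathbf u^T\mathbf F\mathbf u,\qquad \mathbf F=\mathbf B\circ\mathbf C-\mathbf I. \tag{5}$$

The *distortion* of the library is the spectral norm $\varepsilon=\|\mathbf F\|$. It is the least number such that

$$|\mathcal L_{\mathcal P}-\mathcal L|\le\varepsilon\mathcal L\quad\text{for all weights and all targets } y. \tag{6}$$

To see that no smaller number works, take $y=\Psi^T\mathbf u$.

Let $\mathbf u_{\mathcal P}$ minimize $\mathcal L_{\mathcal P}$. The relative loss of fault tolerance caused by the library is $\mathcal L(\mathbf u_{\mathcal P})/\min\mathcal L-1$. We write $\eta$ for its supremum over targets. We write $\bar\eta$ for its average over targets $y=\Psi^T\boldsymbol\theta$, with $\boldsymbol\theta$ uniform on the unit sphere.

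*Lemma 1:* For every library, the rescaled iterates of (4) converge to $\mathbf u_{\mathcal P}$ with probability one. If $\varepsilon<1$, then $\eta\le\varepsilon^2/(1-\varepsilon^2)$. Moreover,

$$\eta\ge\gamma\varepsilon^2,\qquad \bar\eta\ge\frac{\gamma}{M}\sum_{i,j}F_{ij}^2,\qquad\text{where }\gamma=\frac{S\,\lambda_{\min}(\mathbf B)^2}{(1+S)^3(1+\nu)^3}.$$

*Proof:* The Schur product theorem gives

$$\lambda_{\min}(\mathbf B)\mathbf I\preceq\mathbf B\circ\mathbf C\preceq(1+\nu)\mathbf I.$$

Thus $\mathcal L_{\mathcal P}$ is a strictly convex quadratic. The mean correction in (4) is $-\frac12\nabla_{\mathbf w}\mathcal L_{\mathcal P}$, and the second moment of the correction is $O(1+\|\mathbf w\|^2)$. The Gladyshev theorem, as stated in [2, Th. 1], gives convergence.

Let $\mathbf u^*$ minimize $\mathcal L$. Put $\mathbf d=\mathbf u_{\mathcal P}-\mathbf u^*$ and $X=\mathcal L(\mathbf u_{\mathcal P})-\mathcal L(\mathbf u^*)$. The two stationarity conditions give

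$$(\mathbf B+S\mathbf I)\mathbf d=-S\mathbf F\mathbf u_{\mathcal P},\qquad X=\mathbf d^T(\mathbf B+S\mathbf I)\mathbf d. \tag{7}$$

Hence

$$X\le S\varepsilon\|\mathbf d\|\|\mathbf u_{\mathcal P}\|\le\varepsilon\sqrt{X\,\mathcal L(\mathbf u_{\mathcal P})}.$$

So $X\le\varepsilon^2(\mathcal L(\mathbf u^*)+X)$, which is the upper bound.

Now let $y=\Psi^T\boldsymbol\theta$ with $\|\boldsymbol\theta\|=1$. Then $\mathcal L(\mathbf u^*)\le\mathcal L(\boldsymbol\theta)=S$. Also $\mathbf u_{\mathcal P}=\mathbf W\boldsymbol\theta$, where $\mathbf W=(\mathbf B+S\,\mathbf B\circ\mathbf C)^{-1}\mathbf B$. By (7),

$$\frac{X}{\mathcal L(\mathbf u^*)}\ge\frac{S\|\mathbf F\mathbf W\boldsymbol\theta\|^2}{(1+S)(1+\nu)}.$$

Every singular value of $\mathbf W$ is at least $\lambda_{\min}(\mathbf B)/((1+S)(1+\nu))$. Maximizing over $\boldsymbol\theta$ gives the first lower bound, and averaging gives the second. Q.E.D.

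### D. Grouped Libraries

A *grouped library* divides the nodes into $K$ groups, some of which may be empty. Nodes in one group share a multiplier, and the multipliers of different groups are uncorrelated. Then $F_{ij}=B_{ij}$ for distinct nodes in the same group, and $F_{ij}=0$ otherwise.

We call $K$ *admissible* if $K$ uncorrelated multipliers can be realized with $K+1$ patterns. The following constructions are classical.

*Lemma 2:* For node noise, every $K$ is admissible. For node faults, $K$ is admissible in each of these cases:

- $p=1/2$, and a Hadamard matrix of order $K+1$ exists;
- $p=1/s$ for a prime power $s$, and $K=(s^d-1)/(s-1)$ for some $d\ge1$.

*Proof:* Take an orthogonal matrix of order $K+1$ with constant first column, and delete that column. For a uniformly random row $\mathbf o$, the multipliers $m(1+\sqrt{S(K+1)}\,o_j)$ are uncorrelated and have the required moments. If $p=1/2$ and the matrix is a normalized Hadamard matrix, they lie in $\{0,1\}$.

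In the last case, index the groups by the lines through the origin of $\mathbb F_s^d$. Choose a uniformly random linear functional, and let a group fail if the functional vanishes on its line. These events have probability $1/s$ and are pairwise independent. Functionals that differ by a nonzero factor give the same pattern, so there are $K+1$ patterns. Q.E.D.

## III. Main Results

Write $\hat f(\boldsymbol\omega)=\int f(\mathbf z)e^{-2\pi i\boldsymbol\omega^T\mathbf z}d\mathbf z$. A function $f:\mathbb R^n\to\mathbb R$ is *auxiliary* if it is even, continuous, integrable and positive definite. The last condition means that every matrix $(f(\mathbf z_i-\mathbf z_j))$ is positive semidefinite.

For $n=1,8,24$, let $\Lambda_\alpha$ be the integer, $E_8$ or Leech lattice, respectively, scaled to have $\alpha$ points per unit volume. We use the following theorem.

*Theorem 1 (Cohn, Kumar, Miller, Radchenko, and Viazovska [12, Secs. 1.3–1.5 and 6]):* Let $n\in\{8,24\}$ and $t,\alpha>0$. There is a radial Schwartz function $f$ with $\hat f\ge0$ and $f(\mathbf z)\le e^{-t\|\mathbf z\|^2}$ such that

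$$\alpha\hat f(0)-f(0)=\sum_{\mathbf z\in\Lambda_\alpha\setminus\{0\}}e^{-t\|\mathbf z\|^2}.$$

The theorem is proved in [12] for $\alpha=1$, and the general case follows by scaling. Lemma 3 in the Appendix supplies what we need for $n=1$.

### A. Arbitrary Networks

Without any geometric assumption, the distortion is governed by the overlap.

*Theorem 2:* Consider libraries with at most $K+1$ patterns.

(a) On every network, every library has $\varepsilon\ge(1+\nu)/K-1$. If $K<M$, then $\varepsilon>0$.

(b) If $K$ is admissible, every network has a library with $\varepsilon\le\nu/K$. If also $\nu<K$, this library has $\eta\le\nu^2/(K^2-\nu^2)$.

(c) For $0<\nu<K$, there is a network with overlap $\nu$ on which every library has $\varepsilon\ge\nu/K$. For $0<\nu<K+1$, there is one on which every library has

$$\eta\ge\frac{S}{(1+S)^2}\cdot\frac{\nu^2}{(K+1)(K+1-\nu)}.$$

*Proof:* All entries of $\mathbf B$ are positive. Let $\mathbf v$ be its positive unit Perron vector.

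(a) We have $\mathbf B\circ\mathbf C\succeq(1+\nu)(\mathbf v\mathbf v^T)\circ\mathbf C$. The right side has trace $1+\nu$ and rank at most $K$, which gives the first claim. If $\varepsilon=0$, then $\mathbf C=\mathbf I$, so $K\ge M$.

(b) We use the standard argument for paving a nonnegative matrix (cf. [18]). Choose $K$ groups that minimize the sum of $v_iv_jB_{ij}$ over pairs of distinct nodes in a common group. Moving node $i$ to another group cannot decrease this sum. Therefore

$$(\mathbf F\mathbf v)_i\le\frac1K\sum_{j\ne i}B_{ij}v_j=\frac\nu Kv_i.$$

Since $\mathbf F$ is symmetric and entrywise nonnegative, $\|\mathbf F\|\le\nu/K$. Lemma 1 bounds $\eta$.

(c) Place both the centers and the training inputs at the $M$ vertices of a regular simplex. The response matrix is $(1-t)\mathbf I+t\mathbf J$, where $\mathbf J$ is the all-ones matrix and the edge length determines $t\in(0,1)$. Hence

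$$\mathbf B=(1-\tau)\mathbf I+\tau\mathbf J,\qquad \tau=\frac{2t+(M-2)t^2}{1+(M-1)t^2}.$$

Every $\tau\in(0,1)$ occurs. Here $\nu=(M-1)\tau$ and $\mathbf F=\tau(\mathbf C-\mathbf I)$.

For $M=K+1$, the matrix $\mathbf C$ is singular, so $\varepsilon\ge\tau=\nu/K$.

For $M=K+2$, choose a unit vector $\boldsymbol\theta$ with $\mathbf C\boldsymbol\theta=\mathbf J\boldsymbol\theta=0$, and let $y=\Psi^T\boldsymbol\theta$. Both $\mathbf B$ and $\mathbf B\circ\mathbf C$ multiply $\boldsymbol\theta$ by $b=1-\tau$. Thus $\mathbf u_{\mathcal P}=\boldsymbol\theta/(1+S)$, and

$$\mathcal L(\mathbf u_{\mathcal P})=\frac{S(1+bS)}{(1+S)^2},\qquad \min\mathcal L=\frac{bS}{b+S}.$$

The ratio is $1+S\tau^2/((1+S)^2(1-\tau))$. Substitute $\tau=\nu/(K+1)$. Q.E.D.

The dimension in (c) grows with $K$. In a fixed dimension, much smaller errors are possible, and a different lower bound is needed.

### B. A Linear Programming Bound

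For $r=1,2$, define

$$D_r=\frac1M\sum_{i\ne j}B_{ij}^{\,r}\,C_{ij}^2.$$

*Theorem 3:* For every network and every library with at most $K+1$ patterns,

$$\varepsilon\ge\lambda_{\max}(\mathbf F)\ge D_1,\qquad \bar\eta\ge\gamma D_2. \tag{8}$$

For every auxiliary function $f\le G^r$,

$$D_r\ge\kappa^r\left[\frac1{KM}\sum_{i,j}f(\mathbf c_i-\mathbf c_j)-f(0)\right]. \tag{9}$$

In particular, consider networks with centers in $\Omega_\ell$ such that $\ell\to\infty$, $\kappa\to1$ and $M/(K\ell^n)\to\alpha\in(0,\infty)$. Then, uniformly over libraries,

$$D_r\ge\alpha\hat f(0)-f(0)-o(1). \tag{10}$$

*Proof:* The matrix $\mathbf C$ is positive semidefinite with trace $M$. Hence

$$MD_1=\operatorname{tr}(\mathbf F\mathbf C)\le M\lambda_{\max}(\mathbf F).$$

Also $MD_2=\sum_{i,j}F_{ij}^2$, so Lemma 1 completes the proof of (8).

Since $\mathbf C$ has rank at most $K$, we can write $C_{ij}=\mathbf a_i^T\mathbf a_j$ with unit vectors $\mathbf a_i\in\mathbb R^K$. Then

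$$C_{ij}^2-\frac1K=\operatorname{tr}\left[\left(\mathbf a_i\mathbf a_i^T-\frac{\mathbf I}K\right)\left(\mathbf a_j\mathbf a_j^T-\frac{\mathbf I}K\right)\right].$$

So $\mathbf C\circ\mathbf C-\mathbf J/K$ is a Gram matrix. Its trace inner product with the positive semidefinite matrix $f_{ij}=f(\mathbf c_i-\mathbf c_j)$ is nonnegative. Using first $C_{ij}^2\ge0$ and then this fact, we obtain

$$\sum_{i\ne j}G(\mathbf c_i-\mathbf c_j)^rC_{ij}^2\ \ge\ \sum_{i,j}f_{ij}C_{ij}^2-Mf(0)\ \ge\ \frac1K\sum_{i,j}f_{ij}-Mf(0).$$

Together with (2), this proves (9).

For (10), it suffices to show that

$$\sum_{i,j}f_{ij}\ge M^2\ell^{-n}(\hat f(0)-o(1)). \tag{11}$$

The left side is nonnegative, so we may assume $\hat f(0)>0$. As in [11], we compare the centers with Lebesgue measure. Let $\Omega'=\Omega_{\ell+2\sqrt\ell}$. Every center is at distance at least $\sqrt\ell$ from the complement of $\Omega'$. Since $f$ is integrable,

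$$\sum_i\int_{\Omega'}f(\mathbf c_i-\mathbf x)\,d\mathbf x=M(\hat f(0)+o(1)).$$

By dominated convergence,

$$\int_{\Omega'}\int_{\Omega'}f(\mathbf x-\mathbf x')\,d\mathbf x\,d\mathbf x'=\int f(\mathbf z)\,|\Omega'\cap(\Omega'+\mathbf z)|\,d\mathbf z=\ell^n(\hat f(0)+o(1)).$$

The kernel $f(\mathbf x-\mathbf x')$ defines a positive semidefinite form on finite signed measures of compact support. Apply the Cauchy–Schwarz inequality for this form to the counting measure of the centers and Lebesgue measure on $\Omega'$. This gives (11). Q.E.D.

The right side of (10) is the Cohn–Kumar bound for a point set of density $\alpha$. Thus every library obeys the bound that would apply if the centers were divided into $K$ equal groups.

### C. Exact Optimum in Dimensions 1, 8 and 24

Put

$$\mathcal E_r(\alpha)=\sum_{\mathbf z\in\Lambda_\alpha\setminus\{0\}}G(\mathbf z)^r.$$

*Theorem 4:* Let $n\in\{1,8,24\}$ and $\alpha>0$.

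(a) Consider networks with arbitrary centers in $\Omega_\ell$ and log-concave input densities, or more generally with $\kappa\to1$. Suppose that $\ell\to\infty$ and $M/(K\ell^n)\to\alpha$. Any libraries with at most $K+1$ patterns satisfy

$$\liminf\varepsilon\ge\mathcal E_1(\alpha),\qquad \liminf D_2\ge\mathcal E_2(\alpha).$$

(b) Let $K$ be admissible, and let $\mathcal C$ be a union of $K$ disjoint translates of $\Lambda_\alpha$. On the uniform networks on $\mathcal C$, grouping the nodes by translate uses $K+1$ patterns and gives $\varepsilon\to\mathcal E_1(\alpha)$.

*Proof:* (a) For $n=8,24$, apply (10) to the function of Theorem 1 with $t=r/(2\sigma)$.

For $n=1$, take $f_T$ from Lemma 3 with $t=r/(2\sigma\alpha^2)$. The function $z\mapsto f_T(\alpha z)$ is auxiliary and at most $G^r$. So (10) gives $\liminf D_r\ge\hat f_T(0)-f_T(0)$, and we let $T\to\infty$.

In all three dimensions, $\liminf D_r\ge\mathcal E_r(\alpha)$. The bound on $\varepsilon$ follows from (8).

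(b) By (2) and (3), every row of the nonnegative symmetric matrix $\mathbf F$ has sum at most $(1+o(1))\mathcal E_1(\alpha)$. This bounds $\|\mathbf F\|$. Since $M/(K\ell^n)\to\alpha$, part (a) gives the reverse inequality. Q.E.D.

For $\mathcal C=h\mathbb Z$, we have $\Lambda_\alpha=Kh\mathbb Z$, which gives (1). An optimal library simply gives the same multiplier to nodes whose indices agree modulo $K$. Part (a) shows that relocating the centers within the domain cannot improve on it.

### D. Number of Patterns in Any Dimension

Let $\omega_n$ be the volume of the unit ball, and let $\Delta_{\rm lat}$ be the greatest density of a lattice sphere packing in $\mathbb R^n$. The Cohn–Elkies bound [19] is

$$\Delta_{\rm LP}=\inf_f\ \omega_n2^{-n}f(0)/\hat f(0).$$

The infimum is over auxiliary $f$ with $\hat f(0)>0$ and $f(\mathbf z)\le0$ for $\|\mathbf z\|\ge1$. One has $\Delta_{\rm lat}\le\Delta_{\rm LP}\le1$.

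Fix any lattice $\mathcal C$ with $\rho$ points per unit volume, such as a cubic grid. Let $P(\delta)$ be the least number of patterns with which $\varepsilon\le\delta$ is achievable on all sufficiently large uniform networks on $\mathcal C$. Put

$$V(\delta)=\rho\,\omega_n\left(\frac\sigma2\ln\frac1\delta\right)^{n/2}.$$

*Theorem 5:* For node noise, and for node faults with $p=1/2$,

$$(1-o(1))\frac{V(\delta)}{\Delta_{\rm LP}}\le P(\delta)\le(1+o(1))\frac{V(\delta)}{\Delta_{\rm lat}}\qquad\text{as }\delta\to0.$$

The lower bound holds for every fault rate. The same statements hold if the requirement $\varepsilon\le\delta$ is replaced by $\eta\le\delta^2$.

*Proof:* For the lower bound, take $f_0$ as in the definition of $\Delta_{\rm LP}$, with $f_0(0)=1$. Positive definiteness gives $f_0\le1$. For every $R>0$, the function

$$f(\mathbf z)=e^{-R^2/(2\sigma)}f_0(\mathbf z/R)$$

is therefore auxiliary and at most $G$. If $K+1$ patterns suffice, Theorem 3 with $\alpha=\rho/K$ gives

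$$\delta\ge e^{-R^2/(2\sigma)}\left(\frac{\rho R^n\hat f_0(0)}K-1\right).$$

Choose $R$ with $e^{-R^2/(2\sigma)}=\delta\ln(1/\delta)$. Then $R^2\sim2\sigma\ln(1/\delta)$, and

$$K\ge(1-o(1))\,\rho R^n\hat f_0(0)=(1-o(1))\frac{V(\delta)\hat f_0(0)}{\omega_n2^{-n}}.$$

Taking the supremum over $f_0$ proves the lower bound.

For the upper bound, let $\Lambda$ be a densest packing lattice with minimum distance 1. Its covolume is $\omega_n2^{-n}/\Delta_{\rm lat}$. Fix a basis of $\Lambda$, multiply it by $R$, and round each vector to a nearest point of $\mathcal C$. For large $R$, the rounded vectors generate a sublattice

$$\Lambda'=(R\mathbf I+\mathbf A_R)\Lambda\subseteq\mathcal C,$$

where $\|\mathbf A_R\|\le c$ for a constant $c$. Its index is

$$K_0=(1+o(1))\,\rho\,\omega_n(R/2)^n/\Delta_{\rm lat}.$$

Furthermore,

$$\sum_{\mathbf z\in\Lambda'\setminus\{0\}}G(\mathbf z)\le\sum_{\mathbf z\in\Lambda\setminus\{0\}}e^{-(R-c)^2\|\mathbf z\|^2/(2\sigma)}=O\!\left(e^{-(R-c)^2/(2\sigma)}\right).$$

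With $R=\sqrt{2\sigma\ln(1/\delta)}+c+1$, this sum is $o(\delta)$. Group the nodes by cosets of $\Lambda'$. The row-sum bound and (3) give $\varepsilon\le\delta$ for small $\delta$ and large $\ell$.

For node noise, this uses $K_0+1$ patterns. For $p=1/2$, add empty groups until their number $K$ is a prime congruent to 3 modulo 4. Paley's construction [20] gives a Hadamard matrix of order $K+1$. The prime number theorem for arithmetic progressions gives $K\sim K_0$.

It remains to treat $\eta$. The matrix $(G(\mathbf c_i-\mathbf c_j))$ is a principal submatrix of a convolution operator on $\mathcal C$. By Poisson summation, the symbol of this operator is

$$\rho\sum_{\mathbf k\in\mathcal C^*}\hat G(\boldsymbol\omega+\mathbf k),$$

where $\mathcal C^*$ is the dual lattice. The symbol is continuous, periodic and positive. The eigenvalues of the matrix thus lie between two positive constants independent of $\ell$. By (3) and the row-sum bound, $\mathbf B$ differs from this matrix by $o(1)$ in norm. Hence

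$$\gamma\ge\gamma_0>0\quad\text{for all large }\ell, \tag{12}$$

where $\gamma_0$ depends only on $\mathcal C$, $\sigma$ and $S$.

By Lemma 1, $\eta\le\delta^2$ implies $\varepsilon\le\delta/\sqrt{\gamma_0}$. Conversely, $\varepsilon\le\delta/2$ implies $\eta\le\delta^2$ when $\delta\le1$. Multiplying $\delta$ by a constant changes $V(\delta)$ by a factor $1+o(1)$, so the bounds carry over. Q.E.D.

We have $\Delta_{\rm LP}=\Delta_{\rm lat}$ for $n=1$ [19], $n=8$ [21] and $n=24$ [22]. A recent preprint [23] establishes the same equality for $n=2$. In these dimensions, Theorem 5 gives the leading constant for every lattice of centers.

### E. Fault Tolerance of the Trained Network

The next theorem determines the loss after training up to a constant factor. The loss occurs on average over teacher networks, and not only for an adversarial target.

*Theorem 6:* Let $n\in\{1,8,24\}$, and consider the uniform networks on $\mathcal C=\Lambda_\rho$, whose minimum distance we denote by $h$. There are constants $c_1,c_2,k_0>0$, depending only on $n,\rho,\sigma$ and $S$, such that the following holds for every integer $k\ge k_0$ and all sufficiently large $\ell$.

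(a) Every library with at most $k^n+1$ patterns has

$$\eta\ge\bar\eta\ge c_1e^{-k^2h^2/\sigma}.$$

(b) If $k^n$ is admissible, some library with $k^n+1$ patterns has $\eta\le c_2e^{-k^2h^2/\sigma}$.

*Proof:* Put $K=k^n$ and $\alpha=\rho/K$. Then $\Lambda_\alpha=k\mathcal C$, and $\mathcal C$ is a union of $K$ of its translates.

The shortest vectors give $\mathcal E_2(\alpha)\ge2e^{-k^2h^2/\sigma}$. Theorem 4(a), (8) and (12) prove (a) with $c_1=\gamma_0$.

For (b), note that $\mathcal E_1(\alpha)=O(e^{-k^2h^2/(2\sigma)})$. Choose $k_0$ so that $\mathcal E_1(\alpha)\le1/4$ for $k\ge k_0$. For large $\ell$, Theorem 4(b) gives $\varepsilon\le2\mathcal E_1(\alpha)\le1/2$. Lemma 1 then gives $\eta\le\frac43\varepsilon^2$. Q.E.D.

The constant $c_1$ involves $\lambda_{\min}(\mathbf B)$, so it is small when the centers are dense relative to the width. The bounds on $\varepsilon$ do not involve this quantity.

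## IV. Optimal Libraries Versus Other Injection Schemes

Table I evaluates Theorem 5 in the dimensions where its two sides agree.

**TABLE I.** Patterns needed on large uniform networks with lattice centers, for node noise or $p=1/2$. Here $L=\ln(1/\delta)\to\infty$.

| Dimension | Lattice approximated by each group | $P(\delta)\sim$ |
|---|---|---|
| 1 | Integer | $\rho\sqrt{2\sigma L}$ |
| 2 (using the preprint [23]) | Hexagonal | $\sqrt3\,\rho\sigma L$ |
| 8 | $E_8$ | $\rho(\sigma L)^4$ |
| 24 | Leech | $\rho(\sigma L/2)^{12}$ |

### A. Randomly Sampled Patterns

Suppose that $P$ patterns with independent coordinates are drawn once and then used equally often. Let $\hat{\mathbf C}$ be their average of $(\boldsymbol\xi-m\mathbf 1)(\boldsymbol\xi-m\mathbf 1)^T/(m^2S)$. Taking $y=\Psi^T\mathbf u$ shows that the least constant in (6) is at least

$$\|\mathbf B\circ\hat{\mathbf C}-\mathbf I\|\ge B_{12}|\hat C_{12}|.$$

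Since $\mathbb E\hat C_{12}^2=1/P$, a root mean square error of $\delta$ requires $P\ge B_{12}^2/\delta^2$. In the example after (1), with adjacent nodes and $\delta=10^{-5}$, this exceeds $6\times10^9$. Eight designed patterns suffice.

### B. Unconstrained Means and Variances

Changing the means and variances of the multipliers gains little. Let $\boldsymbol\xi$ take at most $K+1$ arbitrary values in $\mathbb R^M$, and suppose that (6) holds with a constant $\delta<1$. Put $\mathbf a=\mathbb E\boldsymbol\xi/m$ and $\boldsymbol\Sigma=\operatorname{Cov}(\boldsymbol\xi)/(m^2S)$. Then

$$\mathcal L_{\mathcal P}(\mathbf u)=\mathbb E\big(y-\Psi^T(\mathbf a\circ\mathbf u)\big)^2+S\,\mathbf u^T(\mathbf B\circ\boldsymbol\Sigma)\mathbf u.$$

The targets $y=\Psi^T(\mathbf a\circ\mathbf u)$ and $y=\Psi^T\mathbf u$ give, respectively, the two inequalities

$$(1-\delta)\mathbf I\preceq\mathbf B\circ\boldsymbol\Sigma\preceq(1+\delta)\mathbf I.$$

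In particular, $\Sigma_{ii}\ge1-\delta$. Normalize $\boldsymbol\Sigma$ to a correlation matrix $\mathbf C$, which has rank at most $K$. Then

$$D_1\le\lambda_{\max}(\mathbf B\circ\mathbf C)-1\le\frac{2\delta}{1-\delta}.$$

The proofs of (9) and (10) use only that $\mathbf C$ is a correlation matrix of rank at most $K$. Hence the lower bound of Theorem 5 for approximating the objective function holds with the same leading constant.

### C. Grouped Versus General Libraries

The optimal libraries in Theorem 4 are grouped. This does not follow from a general reduction to grouped libraries. We show it by adapting a graph familiar from quantum communication complexity [24].

*Proposition 1:* Let $p=1/2$. There is $c>0$ such that, for all large $k$, some sequence of networks has the following property. A library with $4k$ patterns has $\varepsilon\to0$, while the distortion of grouped libraries with fewer than $e^{ck}$ groups stays bounded away from zero.

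*Proof:* First, every positive matrix $\mathbf A$ with $M$ columns is proportional to an RBF response matrix. Let the centers be the first $M$ coordinate vectors of $\mathbb R^{M+1}$. Let $\mathbf x_j$ have first coordinates $(\sigma/2)\ln A_{ji}$, and choose the last coordinates so that all inputs have the same norm. Then $\phi_i(\mathbf x_j)$ is a common constant times $A_{ji}$.

Index the nodes by the $2k$-subsets of $\{1,\dots,4k\}$. Join two subsets when they share exactly $k$ elements. This graph is regular, of degree $d$ say. Give $\mathbf A$ one row for each vertex and one for each edge, with entry 1 at the nodes concerned and $t$ elsewhere. As $t\to0$, the matrix $\mathbf B$ tends to $\mathbf I$ plus $1/(d+1)$ times the adjacency matrix. This limit is nonsingular.

Let pattern $j$ disable the subsets that contain $j$, and use the $4k$ patterns with equal probability. Every node fails with probability $1/2$, and adjacent nodes are uncorrelated. So $\varepsilon\to0$.

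The Frankl–Rödl theorem [25] gives $c'>0$ such that, for large $k$, a family of subsets of $\{1,\dots,4k\}$ with no intersection of size $k$ has at most $(2-c')^{4k}$ members. The chromatic number of our graph is thus at least $\binom{4k}{2k}(2-c')^{-4k}\ge e^{ck}$. With fewer groups, some edge $ij$ lies within a group. Then $\varepsilon\ge B_{ij}\to1/(d+1)$. Q.E.D.

## V. Conclusion

The independent faults and noise of [2] can be replaced, with small error, by a library whose size does not grow with the domain. For log-concave inputs in dimensions 1, 8 and 24, a lattice Gaussian sum is the exact limit on the accuracy of such a library in large domains, whenever $K$ is admissible. For uniform inputs and lattice centers in any dimension, $\Theta(\log^{n/2}(1/\delta))$ patterns are necessary and sufficient under node noise or fault rate $1/2$.

Two questions remain open. One is whether the lower bounds can be attained at fault rates not covered by Lemma 2. The other is whether, in dimensions with $\Delta_{\rm LP}>\Delta_{\rm lat}$, a general library can beat every grouped library on uniform networks.

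## Appendix

The following construction adapts the interpolation method of Cohn and Kumar [10]. We include it so that the one-dimensional results do not depend on their proof.

*Lemma 3:* For every $t>0$, there are auxiliary functions $f_T(z)\le e^{-tz^2}$ on $\mathbb R$ such that

$$\hat f_T(0)-f_T(0)\to\sum_{k\in\mathbb Z\setminus\{0\}}e^{-tk^2}\qquad\text{as }T\to\infty.$$

*Proof:* For $j\ge0$, Euler's product formula and the classical cosine integral give

$$U_j(z):=\prod_{k>j}\left(1-\frac{z^2}{k^2}\right)=\frac{(j!)^2}{\Gamma(j+1+z)\Gamma(j+1-z)}=\frac{\int_{-1/2}^{1/2}\cos^{2j}(\pi\omega)e^{2\pi iz\omega}d\omega}{\int_{-1/2}^{1/2}\cos^{2j}(\pi\omega)\,d\omega}.$$

Thus $U_j$ is the Fourier transform of a probability density on $[-\frac12,\frac12]$, and $|U_j|\le1$. Comparison with $U_0(z)=\sin(\pi z)/(\pi z)$ gives $U_j(z)=O(|z|^{-2j-1})$.

Let $q$ be the Hermite interpolant of $e^{-ts}$, of degree at most $2T-1$, at the nodes

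$$(s_1,\dots,s_{2T})=(T^2,T^2,(T-1)^2,(T-1)^2,\dots,1,1).$$

The derivative of $e^{-ts}$ of order $2T$ is positive, and every node is double. The remainder formula therefore gives $q(s)\le e^{-ts}$. Divided differences of order $i-1$ have sign $(-1)^{i-1}$, so Newton's formula reads

$$q(s)=\sum_{i=1}^{2T}a_i\prod_{l<i}\left(1-\frac s{s_l}\right),\qquad a_i>0.$$

Define $f_T(z)=U_T(z)^2q(z^2)$. Then $f_T(z)\le U_T(z)^2e^{-tz^2}\le e^{-tz^2}$, and

$$f_T=a_1U_T^2+a_2U_TU_{T-1}+a_3U_{T-1}^2+\dots+a_{2T}U_1U_0.$$

So $f_T$ is positive definite and $O(z^{-4})$. Its Fourier transform is continuous and supported in $[-1,1]$, and hence vanishes at all nonzero integers. Poisson summation gives

$$\hat f_T(0)-f_T(0)=\sum_{k\ne0}f_T(k)=\sum_{0<|k|\le T}U_T(k)^2e^{-tk^2}.$$

For each fixed $k$, $U_T(k)\to1$. Dominated convergence completes the proof. Q.E.D.
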